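\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Diagonal Preconditioning:\\ A Short Proof of Potential Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling the rows and columns of a matrix is an inexpensive way to lower its condition number. The main theorem of Qu, Gao, Hinder, Ye, and Zhou states that an $\epsilon$-optimal two-sided scaling can be found in $O(\log(1/\epsilon))$ iterations, each of which takes one Newton step and lowers a log-determinant potential by a constant. We give a short, self-contained proof. We measure centrality by the value of the barrier alone, so that monotonicity of the potential controls the effect of lowering the target condition number. The argument keeps no dual iterates, estimates no distance to an analytic center, and does not use the theory of self-concordance. Its analytic input is the pair of inequalities $s-s^2\le\log(1+s)\le s$. It treats the two-sided problem directly and shows that the potential falls by at least $1/500$ per iteration for every full-rank matrix.
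\end{abstract}

\section{Introduction}

Diagonal preconditioning is among the oldest devices for accelerating iterative methods. Convergence bounds for solving a linear system or a least squares problem with a full-rank matrix $A\in\mathbb R^{m\times n}$ typically deteriorate with the condition number
\[
\cond(A):=\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)}.
\]
Rescaling rows and columns can reduce this number a great deal while preserving sparsity. It is therefore natural to ask how quickly the best rescaling can be computed.

\citet[Theorem 1]{QGHYZ} answer this question with an interior point method. They attach a potential $P(\kappa)$ to each target value $\kappa$ of the squared condition number. An iteration lowers the target and corrects the scaling by one Newton update. The potential falls by a constant each time, and accuracy $O(\epsilon)$ is reached in $O(\log(1/\epsilon))$ iterations.

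Their analysis of an iteration has three stages. It first derives the decrease of $P$ along exact analytic centers from a local concavity argument. It then follows three primal-dual matrix pairs through the change of target and through a Nesterov--Todd step. Finally, it sums over an infinite sequence of Newton steps to bound the distance from an approximate center to the exact one. The last two stages are written out for one-sided scaling.

Our contribution is a proof that needs none of these stages. We use the same potential and the same form of update for $\kappa$, with the ordinary Newton direction. The only invariant is a bound on the \emph{gap} between the barrier at the current point and its maximum $P(\kappa)$. Suppose that the gap is $O(\beta)$ and that lowering the target costs the barrier about $\beta$ at the current point. The maximum cannot rise, so the gap is still $O(\beta)$. One Newton step brings it down to $O(\beta^2)$. The change of target costs at least $2\beta/3$ at the new point as well, and hence the maximum has fallen by $2\beta/3-O(\beta^2)$. The resulting decrease is an absolute constant, whereas the step parameter of \citet{QGHYZ} is allowed to depend on $A$. We also supply an initialization, and a rule for the bound that the method imposes on the row scaling.

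Several of the ingredients are classical. The method of centers is due to \citet{Huard}, and its polynomial version with one Newton step per iteration to \citet{Renegar}. In linear programming, \citet{Vaidya} measured closeness to a center by a difference of barrier values, and we borrow this idea. Our Lemma~\ref{lem:newton} is a form of the familiar alternative between damped and full Newton steps \citep{NN94}. Its proof uses the projection and squaring identity of \citet{RV}, extended to matrices by \citet{HKRT}. The potential goes back to the work of \citet{Ye} on the von Neumann growth problem. Interior point methods for generalized eigenvalue and fractional problems, a class that contains ours, were developed by \citet{BE}, \citet{NN95}, and \citet{Nem96,Nem97}; the polynomial bounds in the last three works rest on the theory of self-concordant barriers. We claim novelty only for the way these ideas are combined to prove the theorem, and we use no result of these papers without proof.

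Other work on optimal preconditioning concerns fast constant-factor approximation \citep{JLMST}, dimension reduction \citep{GQUY}, subgradient methods \citep{GJSTW}, and geodesic convexity \citep{DET}. It addresses different guarantees from the one considered here.

\section{Problem Setup and Algorithm}\label{sec:setup}

Let $A\in\mathbb R^{m\times n}$ have full rank. After transposing if necessary, $m\ge n$ and $A^TA\succ0$. We seek positive diagonal matrices $D_1,D_2$ that make $\cond(D_1^{1/2}AD_2^{-1/2})$ small.

\textbf{Overview.} Section~\ref{sec:reform} recalls the formulation of \citet{QGHYZ}, and Section~\ref{sec:ipm} states the algorithm and the main theorem. Section~\ref{sec:cap}, which the proof of that theorem does not use, discusses the bound on $D_1$. Appendix~\ref{app:details} states the steps of the analysis, and Appendix~\ref{app:proofs} contains all proofs.

\subsection{Problem Reformulation}\label{sec:reform}

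We regard a pair of diagonal matrices $x=(D_1,D_2)$ as a point of $\mathbb R^{m+n}$, and write $D_i(x)$ when the point needs to be named. Fix a constant $\hat\kappa>1$ and set
\begin{gather*}
M(x):=A^TD_1A,\qquad R(x):=M(x)-D_2,\qquad S_\kappa(x):=\kappa D_2-M(x),\\
F_\kappa(x):=\diag\bigl(R(x),\ S_\kappa(x),\ D_1-I,\ \hat\kappa I-D_1\bigr).
\end{gather*}
This block diagonal matrix has order $N:=2(m+n)\le4m$. For fixed $\kappa$ it is an affine function of $x$. The function is injective, since the third block determines $D_1$ and the first then determines $D_2$. Adding the first two blocks gives
\begin{equation}\label{eq:sum}
R(x)+S_\kappa(x)=(\kappa-1)D_2.
\end{equation}

For $\kappa\ge1$, the \textbf{feasible region} is $\Gamma(\kappa):=\{x:F_\kappa(x)\succeq0\}$. Its points satisfy $D_2\preceq M(x)\preceq\kappa D_2$ and $A^TA\preceq M(x)\preceq\hat\kappa A^TA$. Consequently,
\begin{equation}\label{eq:bounds}
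0\prec\kappa^{-1}A^TA\preceq D_2\preceq\hat\kappa A^TA
\qquad\text{and}\qquad
\cond(D_1^{1/2}AD_2^{-1/2})^2\le\kappa .
\end{equation}
The problem to be solved is
\[
\kappa^*:=\min\{\kappa\ge1:\Gamma(\kappa)\ne\emptyset\},
\]
where the minimum is attained by compactness. Multiplying $D_1$ and $D_2$ by suitable scalars shows that $\kappa^*$ is the least value of $\cond(D_1^{1/2}AD_2^{-1/2})^2$ over positive diagonal pairs with $\cond(D_1)\le\hat\kappa$.

\subsection{An Interior Point Algorithm}\label{sec:ipm}

With the convention $\log0=-\infty$, define the \textbf{barrier} and the \textbf{potential function} by
\[
P(x,\kappa):=\log\det F_\kappa(x),\qquad P(\kappa):=\max_{x\in\Gamma(\kappa)}P(x,\kappa).
\]
Since $\Gamma(\kappa)$ is compact, $P(\kappa)$ is finite whenever $F_\kappa(x)\succ0$ for some $x$. Since $D_2\succ0$ at feasible points, raising $\kappa$ can only increase $F_\kappa(x)$ there. Thus $P(\kappa)$ is \emph{nondecreasing}.

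Throughout, $\gamma:=1/500$. For $\kappa>1$, we call $x$ an \textbf{approximate center} of $\Gamma(\kappa)$ if
\[
F_\kappa(x)\succ0\qquad\text{and}\qquad P(\kappa)-P(x,\kappa)\le\gamma .
\]
The algorithm maintains this condition without ever evaluating $P(\kappa)$.

\begin{algorithm}[Potential Reduction]\label{alg}\leavevmode
\begin{enumerate}
\item Set $\kappa_0:=4\cond(A)^2$ and compute an approximate center $x_0$ of $\Gamma(\kappa_0)$ as in Proposition~\ref{prop:start}.
\item For $k=0,1,2,\dots$, lower the target and take one Newton step:
\begin{align*}
\kappa_{k+1}&:=\kappa_k-\frac{3\gamma}{\Tr\bigl(S_{\kappa_k}(x_k)^{-1}D_2(x_k)\bigr)},\\
x_{k+1}&:=x_k-\bigl[\nabla_x^2P(x_k,\kappa_{k+1})\bigr]^{-1}\nabla_xP(x_k,\kappa_{k+1}).
\end{align*}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is well defined for every full-rank $A$ and every $\hat\kappa>1$, and its initialization takes at most $100N\log(2\kappa_0)+1$ Newton steps. For every $k\ge0$,
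\begin{equation}\label{eq:drop}
P(\kappa_{k+1})\le P(\kappa_k)-\frac1{500},
\end{equation}
and the iterate $x_k=(D_1,D_2)$ satisfies
\begin{equation}\label{eq:error}
0\le\cond(D_1^{1/2}AD_2^{-1/2})^2-\kappa^*
\le\hat\kappa\kappa_0^2\exp\Bigl(\frac{P(\kappa_k)-P(\kappa_0)}{N}\Bigr).
\end{equation}
In particular, if $0<\epsilon<1$ and $k\ge500N\log(1/\epsilon)$, then $P(\kappa_k)\le P(\kappa_0)+N\log\epsilon$ and the error in \eqref{eq:error} is at most $\hat\kappa\kappa_0^2\,\epsilon$.
\end{theorem}

As $\kappa_0$ and $P(\kappa_0)$ do not depend on $\epsilon$, the potential reaches the level $O(m\log\epsilon)$ in $O(\log(1/\epsilon))$ iterations, and the error is then $O(\epsilon)$. This is Theorem~1 of \citet{QGHYZ} with explicit constants. As in that paper, $\kappa^*$ is a squared condition number and the iteration count contains a factor of order $m$. The same error bound holds for the condition number itself, because $a-b\le a^2-b^2$ when $a\ge b\ge1$.

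\subsection{Choosing the Upper Bound on $D_1$}\label{sec:cap}

Let $\kappa_\infty$ be the infimum of $\cond(D_1^{1/2}AD_2^{-1/2})^2$ over all positive diagonal pairs. \citet{QGHYZ} take $\hat\kappa$ to be a large constant and identify $\kappa^*$ with $\kappa_\infty$. This is valid for large $\hat\kappa$ exactly when the infimum is attained, which need not happen. For example, no scaling of $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has orthogonal columns, yet $D_1=D_2=\diag(1,s^2)$ gives $\left(\begin{smallmatrix}1&1/s\\0&1\end{smallmatrix}\right)$, so $\kappa_\infty=1$. The following bound covers all cases. Bounds of this kind on the range of a near-optimal scaling are familiar in matrix scaling; see, e.g., \citet{CMTV}.

\begin{proposition}\label{prop:cap}
Multiply $A$ by a scalar so that its nonzero entries have absolute value at least $1$. Let $0<\epsilon<1$ and $r:=6\cond(A)^2\|A\|_F/\epsilon$. If $\hat\kappa=r^N$, then $\kappa^*\le\kappa_\infty+\epsilon$.
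\end{proposition}

With this choice, \eqref{eq:drop} and \eqref{eq:error} give a squared condition number of at most $\kappa_\infty+2\epsilon$ after $O(N^2\log r)$ Newton steps. For fixed $A$ this is again $O(\log(1/\epsilon))$.

\section{Concluding Remarks}

We have proved constant potential reduction for two-sided diagonal preconditioning by comparing barrier values at two points and two targets. The product $\kappa D_2$, which makes the problem nonconvex, enters the analysis of an iteration through two facts. Positivity of $D_2$ makes the potential monotone, and identity \eqref{eq:sum} keeps $D_2$ within a constant factor of itself during a Newton step. We chose the constants to keep the arithmetic easy, and make no claim about the practical speed of such short steps.

\appendix

\section{Basic Facts about the Log-Determinant}

We have $\log(1+s)\le s$ for $s>-1$, and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Summing over the eigenvalues of a symmetric matrix $E$ gives
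\begin{align}
\log\det(I+E)&\le\Tr E &&\text{if } I+E\succ0,\label{eq:upper}\\
\log\det(I+E)&\ge\Tr E-\|E\|_F^2 &&\text{if } \|E\|_F\le1/2.\label{eq:lower}
\end{align}
The eigenvalues also show that $\|E\|_2\le\|E\|_F$, that $\|E^2\|_F\le\|E\|_F^2$, and that $\|E\|_F\le\Tr E$ when $E\succeq0$. Finally, if $0\prec X\preceq Y$, then $\det X\le\det Y$, $Y^{-1}\preceq X^{-1}$, and $\Tr(XW)\le\Tr(YW)$ for all $W\succeq0$.

\section{Details on the Interior Point Algorithm in Section~\ref{sec:setup}}\label{app:details}

\subsection{Potential Reduction with Approximate Centers}

At any interior point, either a damped Newton step gains a fixed amount or the full step produces an approximate center.

\begin{lemma}\label{lem:newton}
Let $F$ be an injective affine map from a Euclidean space to the symmetric $N\times N$ matrices, and let $f:=\log\det F$ on the domain $\{F\succ0\}$. For $x$ in this domain, put $h:=-[\nabla^2f(x)]^{-1}\nabla f(x)$ and $\delta:=(\nabla f(x)^Th)^{1/2}$.
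\begin{enumerate}
\item[(a)] If $\delta>1/5$, then $x+h/(10\delta)$ is in the domain and $f(x+h/(10\delta))>f(x)+1/100$.
\item[(b)] If $\delta\le1/5$, then $\frac45F(x)\preceq F(x+h)\preceq\frac65F(x)$ and $\sup f-f(x+h)\le\delta^4<\gamma$.
\end{enumerate}
\end{lemma}

The next statement is the whole analysis of one iteration.

\begin{proposition}\label{prop:step}
Let $x$ be an approximate center of $\Gamma(\kappa)$, and let $(x',\kappa')$ be obtained from $(x,\kappa)$ by one iteration of Step~2 of Algorithm~\ref{alg}. Then $1<\kappa'<\kappa$, the point $x'$ is an approximate center of $\Gamma(\kappa')$, and $P(\kappa')\le P(\kappa)-\gamma$.
\end{proposition}

\subsection{Termination and Initialization}

A low potential forces the target to be nearly optimal. The following bound is an explicit counterpart of Proposition~2 of \citet{QGHYZ}.

\begin{proposition}\label{prop:stop}
If $\kappa^*<\kappa\le\kappa_0$ and $P(\kappa_0)$ is finite, then
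\[
\kappa-\kappa^*\le\hat\kappa\kappa_0^2\exp\bigl((P(\kappa)-P(\kappa_0))/N\bigr).
\]
\end{proposition}

Lemma~\ref{lem:newton} also provides the first approximate center.

\begin{proposition}\label{prop:start}
Let $\kappa_0=4\cond(A)^2$ and $F=F_{\kappa_0}$. Start from $D_1=\frac12(1+\hat\kappa)I$ and $D_2=\frac12\lambda_{\min}(A^TD_1A)I$. Take the damped step of Lemma~\ref{lem:newton}(a) as long as $\delta>1/5$, and then take one full step. This yields an approximate center of $\Gamma(\kappa_0)$ in at most $100N\log(2\kappa_0)+1$ steps.
\end{proposition}

\section{Proofs of Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:newton}}

Multiplying $F$ on both sides by $F(x)^{-1/2}$ adds a constant to $f$ and preserves the semidefinite order. We may therefore assume that $F(x+u)=I+L(u)$, with $L$ linear and injective. The second-order Taylor polynomial of $f$ at $x$ is then
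\[
\Tr L(u)-\tfrac12\|L(u)\|_F^2 .
\]
It is strictly concave and $h$ is its maximizer. Hence $H:=L(h)$ satisfies
\begin{equation}\label{eq:orth}
\Tr\bigl((I-H)L(u)\bigr)=0\qquad\text{for all }u.
\end{equation}
Taking $u=h$ gives $\|H\|_F^2=\Tr H=\delta^2$.

(a) The matrix $H/(10\delta)$ has Frobenius norm $1/10$ and trace $\delta/10$. The step thus stays in the domain, and by \eqref{eq:lower} it gains at least $\delta/10-1/100>1/100$.

(b) The first claim holds because $F(x+h)=I+H$ and $\|H\|_2\le1/5$. Put $Z:=I-H\succ0$. For any $y$ in the domain, \eqref{eq:upper} with $I+E=Z^{1/2}F(y)Z^{1/2}$, followed by \eqref{eq:orth}, gives
\[
\log\det Z+f(y)\le\Tr(ZF(y))-N=\Tr Z-N=-\delta^2 .
\]
At the Newton point, \eqref{eq:lower} gives
\[
\log\det Z+f(x+h)=\log\det(I-H^2)\ge-\delta^2-\delta^4 .
\]
Subtracting, $f(y)-f(x+h)\le\delta^4\le1/625<\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

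Since $S_\kappa(x)$ and $D_2(x)$ are positive definite, $\kappa'<\kappa$. For any $y$ with $F_\kappa(y)\succ0$, put
\[
E(y):=(\kappa-\kappa')\,S_\kappa(y)^{-1/2}D_2(y)S_\kappa(y)^{-1/2}\succeq0 .
\]
Only the second block depends on the target, and $S_{\kappa'}(y)=S_\kappa(y)^{1/2}(I-E(y))S_\kappa(y)^{1/2}$. So $F_{\kappa'}(y)\succ0$ if and only if $E(y)\prec I$, and in that case
\begin{equation}\label{eq:shift}
P(y,\kappa')=P(y,\kappa)+\log\det(I-E(y)).
\end{equation}

\emph{The new point is an approximate center.} The choice of $\kappa'$ gives $\|E(x)\|_F\le\Tr E(x)=3\gamma$. Hence $F_{\kappa'}(x)\succ0$, and $\kappa'>1$ by \eqref{eq:sum}. By \eqref{eq:shift}, \eqref{eq:lower}, and monotonicity of the potential,
\[
P(x,\kappa')\ge P(x,\kappa)-3\gamma-9\gamma^2\ge P(\kappa)-5\gamma\ge P(\kappa')-\tfrac1{100}.
\]
This excludes case (a) of Lemma~\ref{lem:newton} for $F=F_{\kappa'}$. Case (b) therefore applies, and $x'$ is an approximate center of $\Gamma(\kappa')$.

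\emph{The potential falls.} By case (b), the values of $R$ and $S_{\kappa'}$ at $x'$ lie between $4/5$ and $6/5$ times their values at $x$ in the semidefinite order. The same is true of their positive combinations
\[
D_2=\frac{R+S_{\kappa'}}{\kappa'-1}\qquad\text{and}\qquad S_\kappa=S_{\kappa'}+(\kappa-\kappa')D_2 .
\]
It follows that
\[
\Tr E(x')=(\kappa-\kappa')\Tr\bigl(S_\kappa(x')^{-1}D_2(x')\bigr)\ge\tfrac56\cdot\tfrac45\,\Tr E(x)=2\gamma .
\]
Now \eqref{eq:shift} and \eqref{eq:upper} at $y=x'$ give
\[
P(\kappa')\le P(x',\kappa')+\gamma\le P(x',\kappa)-2\gamma+\gamma\le P(\kappa)-\gamma,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:stop}}

Take $x^*\in\Gamma(\kappa^*)$ and any $x$ with $F_{\kappa_0}(x)\succ0$. Set
\[
t:=\frac{\kappa-\kappa^*}{\kappa_0-\kappa^*},\qquad
\theta:=\frac{t}{\hat\kappa\kappa^*},\qquad
y:=(1-\theta)x^*+\theta x .
\]
Then $0<\theta\le t\le1$, and \eqref{eq:bounds} gives $\theta D_2(x)\preceq\theta\hat\kappa A^TA\preceq tD_2(x^*)$. The matrix $F_\kappa(y)-(1-\theta)F_{\kappa^*}(x^*)-\theta F_{\kappa_0}(x)$ vanishes outside its second block, which equals
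\[
(\kappa_0-\kappa^*)\bigl[(1-\theta)\,tD_2(x^*)-(1-t)\,\theta D_2(x)\bigr]\succeq0 .
\]
Hence $F_\kappa(y)\succeq\theta F_{\kappa_0}(x)$. Taking determinants and maximizing over $x$ gives $P(\kappa)\ge P(\kappa_0)+N\log\theta$. The claim follows because $\kappa-\kappa^*=\theta\hat\kappa\kappa^*(\kappa_0-\kappa^*)\le\theta\hat\kappa\kappa_0^2$. \qed

\subsection{Proof of Proposition~\ref{prop:start}}

Let $x$ be the starting point and $M:=M(x)$. Then $R(x)\succeq M/2$ and $S_{\kappa_0}(x)=2\lambda_{\max}(M)I-M\succeq M$, and the last two blocks of $F(x)$ equal $\frac12(\hat\kappa-1)I$. In particular, $F(x)\succ0$.

Every $y\in\Gamma(\kappa_0)$ satisfies $0\prec D_2(y)\preceq M(y)\preceq2M$. Thus $R(y)\preceq2M$ and $S_{\kappa_0}(y)\preceq2\kappa_0M$, and the last two blocks of $F(y)$ are at most $(\hat\kappa-1)I$. As $\kappa_0\ge4$, we obtain $F(y)\preceq2\kappa_0F(x)$, so
\[
P(\kappa_0)-P(x,\kappa_0)\le N\log(2\kappa_0).
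\]
Each damped step gains more than $1/100$, so there are at most $100N\log(2\kappa_0)$ of them. The final full step gives an approximate center by Lemma~\ref{lem:newton}(b). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:start} gives $x_0$ within the stated number of steps. By Proposition~\ref{prop:step} and induction, every $x_k$ is an approximate center of $\Gamma(\kappa_k)$, inequality \eqref{eq:drop} holds, and $\kappa^*\le\kappa_{k+1}<\kappa_k\le\kappa_0$. The squared condition number at $x_k$ is at least $\kappa^*$, and by \eqref{eq:bounds} it is at most $\kappa_k$. Proposition~\ref{prop:stop} now gives \eqref{eq:error}. Summing \eqref{eq:drop} yields $P(\kappa_k)\le P(\kappa_0)-k/500$, which proves the last assertion. \qed

\subsection{Proof of Proposition~\ref{prop:cap}}

Write $K:=\cond(A)$. To compute $\kappa_\infty$ it suffices to consider scalings $B=(A_{ij}u_i/v_j)$, with $u_i,v_j>0$, for which $\sigma_{\min}(B)=1$ and $\sigma:=\sigma_{\max}(B)\le K$. Arrange the $m+n$ numbers $u_i,v_j$ in one nondecreasing list. Keep its first term, and replace every ratio of consecutive terms that exceeds $r$ by $r$. This defines new numbers $u_i',v_j'$ and a new scaling $B'$, whose row matrix $D_1'=\diag((u_i')^2)$ has condition number at most $r^N=\hat\kappa$.

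If $A_{ij}\ne0$, then $u_i/v_j\le|B_{ij}|\le K\le r$. So this ratio can change only if its old and new values both lie in $(0,1/r]$. Therefore $|B'_{ij}-B_{ij}|\le|A_{ij}|/r$ for all $i,j$, and
\[
\|B'-B\|_2\le\eta:=\frac{\|A\|_F}{r}=\frac{\epsilon}{6K^2}\le\frac16 .
\]
The extreme singular values move by at most $\eta$, so
\[
\kappa^*\le\cond(B')^2\le\sigma^2\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^2\le\sigma^2(1+6\eta)\le\sigma^2+\epsilon .
\]
Taking the infimum over $B$ completes the proof. \qed

\end{document}
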